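# Guaranteed Traffic Capacity of WDM Passive Optical Networks under Fast Polling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optical network units (ONUs) of a WDM passive optical network share wavelengths through tunable transmitters, stability depends on the law of the traffic as well as on the loads. The paper asks how much capacity can be guaranteed when that law is unknown. We consider $N$ ONUs with one queue and one transmitter each, equal grants and equal positive switch overheads, in the limit where random polling is fast compared with burst arrivals. For every network size, we find the loads that are stable for all stationary ergodic traffic and those that are stable for some. We then let the number of wavelengths and the load grow in proportion to $N$ and assume the ONUs have independent inputs. The mean field capacity formula of Antunes, Fricker, Robert and Roberts is shown to be accurate to order $1/N$, whatever the individual arrival processes. When the largest load is separated from the other load values, we obtain the guaranteed capacity explicitly up to $o(1/N)$. Slow on-off sources are asymptotically the worst case.

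## 1. Introduction

In a passive optical network (PON) with wavelength division multiplexing (WDM), $N$ optical network units (ONUs) send upstream traffic over $L<N$ wavelengths. An ONU with one tunable transmitter can use any wavelength, but only one at a time. The dynamic bandwidth allocation (DBA) algorithm makes the wavelengths visit the ONUs. Each visit allows a transmission limited by a grant $d$ and incurs a switch overhead $\Delta$. The network is thus a multiserver polling system with both server limits and grant limits.

Traffic capacity is the limit on the loads $\rho_1\ge\dots\ge\rho_N$ for which all queues are stable. Antunes *et al.* [1] observe that it appears intractable, even for three ONUs, two wavelengths and no overhead. Under a mean field assumption, they derive the condition

$$\rho_1<g(\rho),\qquad g(x)=\frac{d}{d+\Delta+(N-L)\Delta/(L-x)},\qquad \rho=\sum_j\rho_j<L. \tag{1}$$

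Formula (1) involves only the loads, and the traffic model of [1] asks only for stationary arrivals with a well defined rate. The true capacity depends on finer properties of the traffic, which an operator seldom knows. We therefore ask: *which loads are stable whatever these properties are, and where do they lie with respect to (1)?*

We answer this for *fast polling*, the limit in which grants and overheads tend to zero in a fixed ratio. The analogous limit is used in [1] for the frame based GPON. Throughout, ONUs have one queue and one transmitter, and differ only in their traffic.

**Related work.** The polling model is developed in [1, 2] and its stability problem is discussed further in [3]. The mean field property is proved in [1] for identical Markovian queues without overhead, on finite time intervals.

Without overhead, fast polling is multiserver head of line processor sharing. For that system, Brandt and Brandt [6] give a necessary and a sufficient stability condition, each tight in the class of all stationary ergodic inputs. This is the closest earlier work. The case $\Delta=0$ of our Proposition 6 is essentially theirs.

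For coupled queues with independent Poisson arrivals and exponential services, Borst *et al.* [5] characterize stability through the stationary laws of saturated subsystems, which are not explicit in general. Bordenave *et al.* [4] prove that a mean field stability region is asymptotically exact for slotted Aloha. Corrections of order $1/N$ to mean field limits are known for Markov population models, see Gast and Van Houdt [9]. We know of no such correction that holds uniformly over independent stationary inputs.

*Capacity with unknown traffic:* the results are as follows.

- For arbitrary dependence between ONUs, we find the exact worst and best cases with overhead, for all $N$ and $L$ (Proposition 6). Synchronized bursts can cost a fraction of the capacity (1) that does not vanish as $N$ grows.
- For $\Delta>0$, no traffic is stable if $\rho_1>g(\rho)+1/L$, and every independent traffic is stable if $\rho_1<g(\rho)-\rho/(L-\rho)^2$ (Corollary 1 and Proposition 9). No mixing rate and no moment beyond the first is assumed.
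- The main result, Proposition 10, gives the exact term of order $1/N$ in the capacity guaranteed to independent traffic. It assumes that $\Delta>0$, that $L/N$ and $\rho/N$ have nondegenerate limits, and that the largest load is separated from the other load values.
- For $\Delta=0$ and $N=L+1$, which includes the three ONU example, we find this capacity exactly (Corollary 2).

The main tool is a comparison showing that the output of the coupled queues is less variable than a sum of independent Bernoulli variables.

Section 2 derives the service rates. Section 3 defines the model and treats arbitrary traffic, and Section 4 treats independent traffic. The large system expansion is stated in Section 5, proved in Section 6 and evaluated in Section 7.

## 2. Dynamic bandwidth allocation

Let $1\le L<N$, and write $M=N-L$ and $m=d+\Delta$.

### 2.1. EPON DBA

Assume $\Delta>0$. On finishing a visit, a wavelength chooses uniformly among the $M+1$ ONUs not attended by another wavelength. Grants and overheads are independent Erlang variables with means $d$ and $\Delta$. Their orders are arbitrary and do not affect the rates below.

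Hold the set of backlogged ONUs fixed, with $k$ members. A visit to ONU $j$ is then a sequence of exponential phases. Its mean length is $m_j=m$ if $j$ is backlogged and $m_j=\Delta$ otherwise. The attended ONUs and their phases form a finite irreducible Markov chain.

Give each state a weight equal to the product of the mean durations of its $L$ current phases. The flux leaving a state through ONU $j$ is the product of the other $L-1$ factors. The same flux enters through $j$, either from the preceding phase or, for a first phase, in $M+1$ equal parts. The weights are therefore invariant, and the attended set $A$ has probability proportional to $\prod_{j\in A}m_j$. This is a classical product form [11].

Let $e_l$ denote the elementary symmetric polynomial of degree $l$. For $0\le k<N$, let $\theta_k$ be the value of $e_L/e_{L-1}$ at $k$ copies of $m$ and $N-1-k$ copies of $\Delta$. A backlogged ONU is attended with probability $m/(m+\theta_{k-1})$, and an empty one with probability $\Delta/(\Delta+\theta_k)$. Each backlogged ONU thus transmits at rate

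$$r_k=\frac{d}{m+\theta_{k-1}},\qquad 1\le k\le N. \tag{2}$$

### 2.2. GPON DBA

With equal weights and negligible overhead, the frame based DBA of [1] gives $r_k=\min(1,L/k)$. We call this the case $\Delta=0$.

### 2.3. Properties of the rates

In both cases $0<r_k\le1$. Put $r_0=r_1$, $\phi_k=kr_k$ and $c_k=1/r_k$. Let $c(x)$ be the linear interpolation of $(c_k)$ on $[1,N]$. We have $c_1=1+N\Delta/(Ld)$ and $\phi_N=Ld/m$.

**Proposition 1.** *The function $c$ is convex with slopes in $[0,1/L]$, and the total rate $\phi_k$ is nondecreasing in $k$.*

*Proof.* This is clear for $\Delta=0$. For $\Delta>0$, let $\mu_k=(m/d)\phi_k$ be the mean number of attended backlogged ONUs. Let $\mu'_k$ be the same quantity for $N-1$ ONUs and $L-1$ wavelengths. In $N-1$ variables,

$$Le_L=\sum_{|A|=L-1}\ \prod_{i\in A}m_i\ \sum_{j\notin A}m_j .$$

Dividing by $e_{L-1}$ gives $L\theta_k=M\Delta+d(k-\mu'_k)$. Hence

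$$Lc_k=k+\frac{N\Delta}{d}+(L-1-\mu'_{k-1}). \tag{3}$$

We show by induction on $L$, with $M$ fixed, that $(\mu_k)$ is concave with increments in $[0,1]$. For $L=0$ it vanishes. Suppose $\mu'$ has this property. By (3), $c$ is convex with slopes in $[0,1/L]$. Since $\mu'$ is nondecreasing and at most $L-1$, the ratio $c_k/k$ is nonincreasing. Thus $\phi$ and $\mu$ are nondecreasing.

The product $\mu_kc_k=km/d$ is linear in $k$. With $\nabla^2$ denoting the centred second difference, for $2\le k<N$,

$$0=c_k\nabla^2\mu_k+\mu_k\nabla^2c_k+(\mu_{k+1}-\mu_k)(c_{k+1}-c_k)+(\mu_k-\mu_{k-1})(c_k-c_{k-1}).$$

The last three terms are nonnegative, so $\nabla^2\mu_k\le0$. Also $\mu_0=0$, and $\mu_2\le2\mu_1$ because $c_2\ge c_1$. So $\mu$ is concave, and its increments are at most $\mu_1\le1$. ∎

For $\Delta>0$, define

$$U(x)=m(L-x)+M\Delta,\qquad \omega(x)=1-\frac{\Delta x}{d(L-x)}.$$

The function $g$ of (1) extends to all $x$ with $U(x)>0$, and

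$$g=\frac dm\Big(1-\frac{M\Delta}{U}\Big),\qquad g'=-\frac{dM\Delta}{U^2},\qquad g''=-\frac{2dmM\Delta}{U^3}. \tag{4}$$

In particular, $g$ is decreasing and concave.

**Proposition 2.** *Let $\Delta>0$. For $1\le k<N$,*

$$r_k-g(\phi_k)=r_k\,g(\phi_k)\,\omega(\phi_k)\,(c_{k+1}-c_k), \tag{5}$$

*and, for $0\le k\le N$,*

$$0\le r_k-g(\phi_k)\le 1/L. \tag{6}$$

*Proof.* We balance visit rates, as in [1, Proposition 4]. Put $\nu_1=k/(m+\theta_{k-1})=\phi_k/d$ and $\nu_0=(N-k)/(\Delta+\theta_k)$. Counting attended and unattended ONUs gives

$$m\nu_1+\Delta\nu_0=L,\qquad \theta_{k-1}\nu_1+\theta_k\nu_0=M.$$

By the first equation, $\nu_0+\nu_1=(L-\phi_k)/\Delta$, so $\omega(\phi_k)=\nu_0/(\nu_0+\nu_1)\in[0,1]$. Dividing the second by $\nu_0+\nu_1$ gives

$$\frac{M\Delta}{L-\phi_k}=\theta_{k-1}+\omega(\phi_k)(\theta_k-\theta_{k-1}).$$

Thus $1/g(\phi_k)=c_k+\omega(\phi_k)(c_{k+1}-c_k)$, which is (5). Proposition 1 now gives (6) for $1\le k<N$. For $k=0$ and $k=N$, substitution shows that $r_k=g(\phi_k)$. ∎

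## 3. Fast polling systems

### 3.1. Notation and assumptions

A *traffic* is a stationary ergodic marked point process on $\mathbb R$ with finite intensity. Each mark is a vector in $\mathbb R_+^N$ giving the work brought to the ONUs. Its nonzero coordinates are called bursts. The load $\rho_j<\infty$ is the mean work brought to ONU $j$ per unit time. We label the ONUs so that $\rho_1\ge\dots\ge\rho_N$, and assume $\rho_1>0$. A traffic is *independent* if, in addition, the $N$ input processes are independent.

In the *fast polling system*, the workload vector $W(t)$ jumps by the marks. Between arrivals, each positive coordinate decreases at rate $r_{K(t)}$, where $K(t)$ is the number of positive coordinates. All stability statements below concern this system.

**Proposition 3.** *For two copies with the same input, the coordinatewise order is preserved and the $\ell^1$ distance is nonincreasing.*

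*Proof.* Arrivals do not change the difference of the copies. Consider an interval without arrivals on which both sets of backlogged ONUs are constant, and suppose $W\le W'$ at its start. Then $K\le K'$. For each $j$, either $W_j=0$ or $W'_j-W_j$ has derivative $r_K-r_{K'}\ge0$, so the order persists. The sum of the differences has derivative $\phi_K-\phi_{K'}\le0$.

Two arbitrary copies lie between the copies started from their minimum and their maximum. This gives the general contraction property, as in [7]. ∎

We use the construction of Loynes [12]. If the system starts empty at time $-t$, its workload at time $0$ increases with $t$ to a limit $W^*\in[0,\infty]^N$. The traffic is *stable* if $W^*$ is almost surely finite. Equivalently, the workload of the initially empty system is tight. Whether or not this holds, define

$$S=\{j:W_j^*>0\},\qquad K=|S|,\qquad u_j=r_K\mathbf 1_{\{j\in S\}},\qquad a=\mathbb E\,r_K.$$

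**Proposition 4.** *We have $\mathbb Eu_j=\min(\rho_j,a)$, and $j\in S$ almost surely if $\rho_j\ge a$. Stable traffic has $\rho_1\le a$ and unstable traffic has $\rho_1\ge a$.*

*Proof.* For all sufficiently early starting times, the set of ONUs backlogged at time $0$ is $S$. By stationarity, the mean service rate of ONU $j$ in the initially empty system therefore tends to $\mathbb Eu_j$. Hence $\mathbb EW_j(t)/t\to\rho_j-\mathbb Eu_j$, and this limit is nonnegative.

The event $\{W_j^*=\infty\}$ is shift invariant. If it has probability one, then $a=\mathbb Eu_j\le\rho_j$. If it has probability zero, then $W_j(t)/t\to0$ in probability. This ratio is bounded by the average input over $[0,t]$, which converges in $L^1$, so its mean also tends to zero. In that case $\rho_j=\mathbb Eu_j\le a$. Finally, $\mathbb Eu_j=a$ forces $j\in S$ almost surely. ∎

The same proofs apply to the remaining ONUs when some ONUs are permanently backlogged and counted in $K$. They also apply to an isolated queue with a constant service rate.

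### 3.2. Relation to the polling system

Let $\Delta>0$, and let $W^\varepsilon$ be the workload of the limited-gated polling system of Section 2.1 with all grants and overheads multiplied by $\varepsilon$. Each ONU serves its bursts in order of arrival. Let $\lambda$ be the total arrival rate of bursts. The next result shows that long run throughputs converge to those of the fast polling system.

**Proposition 5.** *If both systems start empty, then*

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\|W^\varepsilon(t)-W(t)\|_1\le C(\lambda\varepsilon)^{1/3},$$

*where $C$ depends only on $N,L,d,\Delta$ and the Erlang orders.*

*Proof.* Divide time into blocks of length $h$. From the start of a block until the next arrival or completion of a burst, the polling system follows the chain of Section 2.1, accelerated by $1/\varepsilon$. Continue this chain to the end of the block. Let $D$ be its vector of transmission times and $\mathbf r$ its vector of stationary rates. Finite irreducible chains mix exponentially fast, so $\mathbb E\|D-h\mathbf r\|_1\le C'\sqrt{\varepsilon h}$ from any initial state.

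Compare $W^\varepsilon$ over the block with a fast polling system started from the same workload $w$. Suppose no burst arrives or is completed in the polling system. It then ends at $w-D\ge0$. The fast system started from $w'=w+(h\mathbf r-D)^+\ge h\mathbf r$ ends at $w'-h\mathbf r$. By Proposition 3, the error over the block is at most

$$\|w'-w\|_1+\|(w'-h\mathbf r)-(w-D)\|_1=\|D-h\mathbf r\|_1.$$

In any other block the error is at most $2Lh$. The mean number of such blocks completed by time $t$ is at most $2\lambda t$.

By Proposition 3, the total error is at most the sum of the block errors. The limit superior is thus at most $C'\sqrt{\varepsilon/h}+4L\lambda h$. Take $h=(\varepsilon/\lambda^2)^{1/3}$. ∎

### 3.3. Arbitrary traffic

**Proposition 6.** *Fix the loads.*

*(i) Every traffic with these loads is stable if and only if*

$$T:=c_1\rho_1+\sum_{j=2}^N(c_j-c_{j-1})\rho_j<1.$$

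*(ii) Some traffic with these loads is stable if and only if*

$$\Psi:=\rho_1\,c(\rho/\rho_1)\le1.$$

*Proof.* (i) Let $w_j\ge0$ be the coefficient of $\rho_j$ in $T$. By convexity, $w_2\le\dots\le w_N$. Hence $\sum_{j\in S}w_j\ge c_K$ whenever $1\in S$. For unstable traffic this holds almost surely, and so

$$T\ge\sum_jw_j\,\mathbb Eu_j\ge\mathbb E(r_Kc_K)=1.$$

Conversely, let the vector $(\rho_j)$ arrive at the points of a unit rate Poisson process. The workloads remain in nonincreasing order, so $\sum_jw_jW_j$ decreases at unit rate when positive. It is the workload of an M/D/1 queue of load $T$, which is not tight if $T\ge1$.

(ii) Let $p+qx$ be the affine function that agrees with $c$ on an interval $[k,k+1]$ containing $\rho/\rho_1$. It lies below $c$, and $p\ge0$ because $c_k/k$ is nonincreasing. Thus $pu_1+q\sum_ju_j\le1$. For stable traffic, taking expectations gives $\Psi\le1$.

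For the converse we use systematic sampling [13]. Place half-open intervals of lengths $\rho_j/\rho_1$ end to end, and let $I$ index those that meet a uniformly shifted copy of $\mathbb Z$. Then $\mathbb P(j\in I)=\rho_j/\rho_1$, and $|I|$ is $\lfloor\rho/\rho_1\rfloor$ or $\lceil\rho/\rho_1\rceil$.

Take the possible values $J$ of $I$ in turn. Deliver work $\rho_1\mathbb P(I=J)$ to each member of $J$ and wait until it is served. This delivers $\rho_j$ to ONU $j$ and takes time $\rho_1\mathbb Ec_{|I|}=\Psi\le1$. Repeat the schedule with period one and a uniform phase. The resulting traffic has a bounded periodic workload, so it is stable by Proposition 3. ∎

For $L=1$, both $T$ and $\Psi$ equal the classical expression $\rho+\rho_1N\Delta/d$. In general $T<2\Psi$, since $T<c_1\rho_1+\rho/L$ and $c(x)\ge\max(c_1,x/L)$. The law of the traffic therefore changes capacity by less than a factor of two.

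**Corollary 1.** *If $\Delta>0$, every stable traffic has $\rho\le Ld/m$ and $\rho_1\le g(\rho)+1/L$.*

*Proof.* By Proposition 4, $\rho=\mathbb E\phi_K\le\phi_N$ and $\rho_1\le\mathbb Er_K$. Apply (6) and Jensen's inequality. ∎

## 4. Independent traffic

### 4.1. Variability of the output

Independent inputs do not make the queues independent, since a backlog at one ONU prolongs the backlogs of all the others. The next proposition bounds this effect.

Given $H\ge1$, put $\psi_k=(k-H)r_k$ for $H\le k\le N$. This equals $\phi_k-Hr_k$, so it is nondecreasing. For $b>0$, put

$$Z_b=b\sum_{j>H}B_j,$$

where the $B_j$ are independent Bernoulli variables with parameters $\min(1,\rho_j/b)$.

**Proposition 7.** *Suppose the traffic is independent and ONUs $1,\dots,H$ belong to $S$ almost surely. Let $Y=\sum_{j>H}u_j=\psi_K$. For real $x<\psi_N$, let $l$ be the least index with $\psi_l>x$. Then, for every $b\ge r_l$,*

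$$\mathbb E(Y-x)^+\le\mathbb E(Z_b-x)^+. \tag{7}$$

For $x\ge\psi_N$, the left side vanishes and (7) holds for every $b$.

*Proof.* Let $V_j(t)$ be the workload of an isolated queue with the input of ONU $j$ and constant service rate $r_l$. Start all queues empty. Let $u_j(t)$ and $v_j(t)$ be the rates at which $W_j$ and $V_j$ are served. The difference $W_j-V_j$ is Lipschitz. We claim that, for almost every $t$,

$$\frac{d}{dt}(W_j-V_j)^+=(v_j-u_j)\mathbf 1_{\{W_j>V_j\}}\le(v_j-u_j)\mathbf 1_{\{K(t)\ge l\}}.$$

The two indicators differ in two cases.

- If $W_j>V_j$ and $K(t)<l$, then ONU $j$ is backlogged and $u_j\ge r_l\ge v_j$.
- If $W_j\le V_j$ and $K(t)\ge l$, then either $u_j=0$, or both queues are backlogged and $u_j\le r_l=v_j$.

The claim holds in both cases. Integrate it over $[0,t]$, take expectations and divide by $t$. The left side is nonnegative. Passing to the Loynes limits, as in Proposition 4, gives

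$$\mathbb E\big(u_j\mathbf 1_{\{K\ge l\}}\big)\le\mathbb E\big(v_j\mathbf 1_{\{K\ge l\}}\big),\qquad\text{where } v_j=r_l\mathbf 1_{\{V_j^*>0\}}.$$

Since $\{Y>x\}=\{K\ge l\}$, summing over $j>H$ yields

$$\mathbb E(Y-x)^+\le\mathbb E\Big[\Big(\sum_{j>H}v_j-x\Big)\mathbf 1_{\{K\ge l\}}\Big]\le\mathbb E\Big(\sum_{j>H}v_j-x\Big)^+ .$$

Each $v_j$ depends only on input $j$, so these variables are independent. They lie in $[0,b]$ and have means $\min(\rho_j,r_l)\le\min(\rho_j,b)$. Bounding a convex nondecreasing function $\varphi$ by its chord on $[0,b]$, as in [10], gives $\mathbb E\varphi(v_j)\le\mathbb E\varphi(bB_j)$. Replacing the $v_j$ by $bB_j$ one at a time proves (7). ∎

### 4.2. Slowly varying sources

To construct unstable traffic we use on-off sources, familiar as worst cases in multiplexing [8], and saturate the most loaded queues, as in [14].

Suppose $\rho_1=\dots=\rho_H$. Given $v=(v_j)_{j>H}$, consider the system in which ONUs $1,\dots,H$ are permanently backlogged and the others receive unit bursts from independent Poisson processes of rates $v_j$. Let $\alpha(v)$ be the value of $\mathbb Er_K$ in this system. By Proposition 4, ONU $j>H$ has throughput $\min(v_j,\alpha(v))$.

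**Proposition 8.** *Let $\xi_j$, $j>H$, be independent nonnegative variables with means $\rho_j$, each taking at most two values. If $\rho_1>\mathbb E\alpha(\xi)$, then some independent Markov modulated Poisson traffic with loads $(\rho_j)$ is unstable.*

*Proof.* Fix $\delta>0$. Choose $\tau$ so that, for each possible value $v$ of $\xi$, the expected average of $r_{K(t)}$ over $[0,\tau]$ is at most $\alpha(v)+\delta$ in the above system with ONUs $j>H$ initially empty.

Give ONUs $1,\dots,H$ Poisson inputs. Modulate the arrival rate of ONU $j>H$ by a stationary Markov chain whose marginal law is that of $\xi_j$. Take all inputs independent, and the chains so slow that the probability of any jump in a window of length $\tau$ is at most $\delta$.

Now make ONUs $1,\dots,H$ permanently backlogged. Emptying the other ONUs at the start of a window can only increase $r_{K(t)}$, by Proposition 3. The expected average of $r_{K(t)}$ over each window is therefore at most $\mathbb E\alpha(\xi)+2\delta$. The total long run throughput is then at most

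$$H\big(\mathbb E\alpha(\xi)+2\delta\big)+\sum_{j>H}\rho_j .$$

The original system has no more backlogged ONUs at any time. Since $\phi_k$ is nondecreasing, its total throughput obeys the same bound. For small $\delta$ the bound is less than $\rho$, which excludes stability. ∎

### 4.3. Negligible switch overhead

**Corollary 2.** *Let $\Delta=0$, and define $Z_b$ with $H=1$ and $b=L/(L+1)$. Every independent traffic is stable if*

$$\rho_1+\mathbb E(Z_b-L+1)^+<1.$$

*For $N=L+1$ this condition reads*

$$\rho_1+\frac1N\prod_{j=2}^N\min\Big(1,\frac{N\rho_j}{L}\Big)<1, \tag{8}$$

*and some independent traffic is unstable whenever the left side of (8) exceeds one.*

*Proof.* Unstable traffic has $a\le\rho_1$ and $1\in S$ almost surely. Here $1-r_k=(\psi_k-L+1)^+$. Proposition 7 with $x=L-1$ and $l=L+1$ gives $1-a\le\mathbb E(Z_b-L+1)^+$, which proves the first claim.

If $N=L+1$, then $Z_b>L-1$ only when all $B_j=1$, and the excess is then $1/N$. This gives (8).

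For the converse, take $\xi_j=bB_j$ if $\rho_j\le b$, and $\xi_j=\rho_j$ otherwise. We always have $b\le\alpha(\xi)\le1$. When all $\xi_j\ge b$, each of the $L$ other ONUs has throughput at least $b$, so $\alpha(\xi)\le L-Lb=1-1/N$. The probability of this event is the product in (8). Apply Proposition 8. ∎

### 4.4. Limited service with switch overhead

**Proposition 9.** *Let $\Delta>0$ and $\rho<L$. Every independent traffic is stable if*

$$\rho_1<g(\rho)-\frac{dmM\rho}{N\,U(\rho)^2}. \tag{9}$$

*The subtracted term is at most $\rho/(L-\rho)^2$.*

*Proof.* Suppose the traffic is unstable, and let $H\ge1$ be the number of ONUs with $\rho_j\ge a$. By Proposition 4, these ONUs belong to $S$ almost surely, and both $Y$ and $Z_1$ have mean $\sum_{j>H}\rho_j$. Inequality (7) holds with $b=1$ for every real $x$. Together with the equality of the means, this gives

$$\mathbb E\varphi(Y)\le\mathbb E\varphi(Z_1)\quad\text{for every convex function }\varphi. \tag{10}$$

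In particular, $\operatorname{Var}Y\le\rho$.

Let $X=\phi_K$ and $\bar x=\mathbb EX\le\rho$. Since $0\le\phi_{k+1}-\phi_k\le\psi_{k+1}-\psi_k$, we have $\operatorname{Var}X\le\operatorname{Var}Y$. Write $\bar U=U(\bar x)$. Since $U(X)\ge U(\phi_N)=N\Delta$,

$$\mathbb E\frac1{U(X)}=\frac1{\bar U}+\mathbb E\frac{(U(X)-\bar U)^2}{U(X)\,\bar U^2}\le\frac1{\bar U}+\frac{m^2\rho}{N\Delta\,\bar U^2}.$$

Using (6), (4) and $\bar U\ge U(\rho)$, we obtain

$$\rho_1\ge a\ge\mathbb Eg(X)\ge g(\rho)-\frac{dmM\rho}{N\,U(\rho)^2}. \tag{11}$$

This contradicts (9). The last claim follows from $U(\rho)\ge m(L-\rho)$. ∎

## 5. Large system asymptotic

Fix $d,\Delta>0$, and consider a sequence of networks and loads with

$$N\to\infty,\qquad L/N\to s\in(0,1),\qquad \rho/N\to\varrho\in(0,sd/m).$$

Corollary 1 and Proposition 9 place the stability boundary of every independent traffic within $O(1/N)$ of (1). We now identify the worst case at that order.

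Let $H$ be the number of ONUs with load $\rho_1$. It may depend on $N$ in any way. Assume that all other loads are at most $\rho_1-\eta$, for a fixed $\eta>0$. This covers any fixed number of load classes with distinct limiting loads. With $g,g',g''$ and $\omega$ evaluated at $\rho$, define

$$\sigma^2=\sum_j\rho_j(\rho_1-\rho_j),\qquad \beta=\frac{\omega\,g^2\,|g'|}{g+\rho|g'|},\qquad \kappa=\frac{|g''|\,\sigma^2}{2\,(1+H|g'|)^2},$$

and

$$\Gamma=g(\rho)+\beta-\kappa. \tag{12}$$

When $\rho_1\le1$, both $\beta$ and $\kappa$ are $O(1/N)$.

**Proposition 10.** *Under these assumptions, the following hold for the fast polling system.*

*(i) If $\limsup N(\rho_1-\Gamma)<0$, then, for all large $N$, every independent traffic with the given loads is stable.*

*(ii) If $\liminf N(\rho_1-\Gamma)>0$, then, for all large $N$, some independent Markov modulated Poisson traffic with the given loads is unstable.*

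The gain $\beta$ is a finite size effect of the polling rule. An ONU does not compete with itself, so a backlogged ONU has mean vacation $\theta_{k-1}$, while (1) uses an average of $\theta_{k-1}$ and $\theta_k$. The loss $\kappa$ is the largest possible cost of fluctuations in the traffic of the less loaded ONUs.

## 6. Proof of the large system expansion

If $\rho_1>1$, no traffic is stable. In case (i), $\rho_1<\Gamma<1$ for large $N$. We may thus assume $\rho_1\le1$, so that $\Gamma=g(\rho)+O(1/N)$.

By passing to subsequences, we may also assume that $N(\rho_1-\Gamma)$ has a limit $\zeta\ne0$. Proposition 9 settles the case $\zeta=-\infty$, and Corollary 1 settles $\zeta=+\infty$. From now on $\zeta$ is finite, so

$$\rho_1=g(\rho)+O(1/N).$$

In particular, $\rho_1$ has a limit in $(0,1)$. Write $R=\rho-H\rho_1$.

### 6.1. Expansion of the rates

**Proposition 11.** *If $k=k(N)$ satisfies $\phi_k/N\to\varrho$, then $r_k=g(\phi_k)+\beta+o(1/N)$.*

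*Proof.* On a neighbourhood of $[0,sd/m]$, the function $y\mapsto g(Ny)$ converges uniformly, with its derivative, to

$$\gamma(y)=\frac{d}{m+(1-s)\Delta/(s-y)}.$$

The map $y\mapsto y/\gamma(y)$ is an increasing diffeomorphism from $[0,sd/m]$ onto $[0,1]$. Let $y(t)$ be its inverse. By (6) and $k=\phi_k/r_k$, we have $k/N\to t$ if and only if $\phi_k/N\to y(t)$. Hence $c(Nt)\to1/\gamma(y(t))$ for $0<t<1$.

When convex functions converge pointwise on an open interval to a differentiable function, their one-sided derivatives converge locally uniformly [15, Theorem 24.5]. Proposition 1 therefore gives, for the sequence $k$ in the statement,

$$N(c_{k+1}-c_k)\longrightarrow\frac{d}{dt}\,\frac1{\gamma(y(t))}\bigg|_{y(t)=\varrho}=\frac{|\gamma'(\varrho)|}{\gamma(\varrho)+\varrho|\gamma'(\varrho)|}.$$

Substitute this in (5). ∎

We next express $r_k$ in terms of $\psi_k$, the output of the less loaded ONUs. Define $f$ on $[0,L]$ by

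$$f(y)=g\big(y+Hf(y)\big)+\beta .$$

To justify the definition, note that $H\beta=O(1)$, so $U$ is of order $N$ on $[0,L+H\beta]$. On this interval, the map $x\mapsto x-H(g(x)+\beta)$ has derivative at least one. It starts below $0$ and ends at or above $L$. It thus takes the value $y$ at a unique $x$, and we set $f(y)=g(x)+\beta$. Differentiation gives

$$f'(y)=\frac{g'(x)}{1+H|g'(x)|},\qquad f''(y)=\frac{g''(x)}{(1+H|g'(x)|)^3}.$$

By (4), uniformly on $[0,L]$, we have $f'=O(N^{-1})$ and $f'''=O(N^{-3})$, while $-f''$ lies between two positive multiples of $N^{-2}$.

**Proposition 12.** *There is a sequence $\delta_N\to0$ such that, for $H\le k\le N$,*

$$|r_k-f(\psi_k)|\le\delta_N\Big(\frac1N+\frac{(\psi_k-R)^2}{N^2}\Big). \tag{13}$$

*Moreover, $F:=f(R)+\tfrac12f''(R)\sigma^2$ satisfies*

$$\rho_1-F=\frac{\rho_1-\Gamma}{1+H|g'(\rho)|}+o(1/N), \tag{14}$$

*and the denominator is bounded.*

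*Proof.* The function $z\mapsto z-g(y+Hz)-\beta$ vanishes at $f(y)$. Its derivative $1+H|g'(y+Hz)|$ is at least one and is bounded.

First take $(y,z)=(R,\rho_1)$. The mean value theorem gives $\rho_1-f(R)=O(1/N)$, so $R+Hf(R)=\rho+O(1)$. It then gives

$$\rho_1-f(R)=\frac{\rho_1-g(\rho)-\beta}{1+H|g'(\rho)|}+o(1/N).$$

With the formula for $f''$ and $\sigma^2=O(N)$, this proves (14).

Next take $(y,z)=(\psi_k,r_k)$. We obtain

$$|r_k-f(\psi_k)|\le|r_k-g(\phi_k)-\beta|,$$

which is $O(1/N)$ uniformly in $k$ by (6). This suffices for (13) when $|\psi_k-R|>N^{3/4}$, since the bracket in (13) then exceeds $N^{-1/2}$.

For the remaining $k$, we have $r_k=f(R)+o(1)=\rho_1+o(1)$ uniformly. Thus $\phi_k=\psi_k+Hr_k=\rho+o(N)$. Proposition 11, applied to the worst such $k$, improves the bound to $o(1/N)$. ∎

### 6.2. Stability

Suppose that, for infinitely many $N$, some independent traffic is unstable. We show that $\zeta\ge0$.

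By (11), $\rho_1\ge a\ge\rho_1-O(1/N)$. For large $N$, the ONUs with $\rho_j\ge a$ are therefore exactly the $H$ most loaded ones. So $\mathbb EY=R$, and (10) gives

$$\mathbb E(Y-R)^4\le\mathbb E(Z_1-R)^4=O(N^2).$$

Taylor's formula and (13) now yield

$$a=\mathbb Er_K=f(R)+\tfrac12f''(R)\operatorname{Var}Y+o(1/N). \tag{15}$$

To obtain the sharp bound on the variance, we apply Proposition 7 with $b$ close to $\rho_1$. Let $x\ge x_0:=R-N^{3/4}$, and let $l$ be the corresponding index. If $r_l>\rho_1$, then $\phi_l=\psi_l+Hr_l>\rho-N^{3/4}$, and (6) gives

$$r_l\le g(\rho-N^{3/4})+1/L\le\rho_1+CN^{-1/4}.$$

Hence (7) holds for all $x\ge x_0$ with the single value $b=\rho_1+CN^{-1/4}$. Integrating over $x\ge x_0$,

$$\mathbb E\big((Y-x_0)^+\big)^2\le\mathbb E(Z_b-x_0)^2 .$$

The lower tail satisfies

$$\mathbb E\big((x_0-Y)^+\big)^2\le N^{-3/2}\,\mathbb E(Y-R)^4=O(N^{1/2}).$$

Add these two inequalities and subtract $(R-x_0)^2$. Since $Y$ and $Z_b$ both have mean $R$,

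$$\operatorname{Var}Y\le\sum_{j>H}\rho_j(b-\rho_j)+O(N^{1/2})=\sigma^2+o(N).$$

As $f''<0$, equation (15) gives $\rho_1\ge a\ge F-o(1/N)$. By (14), $\zeta\ge0$. This proves (i).

### 6.3. Instability

Let $\zeta>0$. Fix $0<\eta'<\min(\eta,\lim\rho_1)$, and put $b=\rho_1-\eta'$ and $\xi_j=bB_j$ for $j>H$. Then $\mathbb E\xi_j=\rho_j$. The sum of the $\xi_j$ is $Z_b$, which has mean $R$ and variance $\sigma^2-\eta'R$.

For large $N$, the function

$$\tilde f(y)=f(y)+\delta_N\Big(\frac1N+\frac{(y-R)^2}{N^2}\Big)$$

is concave on $[0,L]$, and $r_k\le\tilde f(\psi_k)$ by (13). Jensen's inequality, applied in the system defining $\alpha(\xi)$, gives

$$\alpha(\xi)\le\tilde f\Big(\sum_{j>H}\min\big(\xi_j,\alpha(\xi)\big)\Big).$$

If $\alpha(\xi)>b$, the argument of $\tilde f$ equals $Z_b$.

On the event $\{|Z_b-R|\le N^{3/4}\}$, for large $N$, we have $Z_b\le L$ and $\tilde f(Z_b)=\rho_1+o(1)>b$. So $\alpha(\xi)\le\tilde f(Z_b)$ on this event, whether or not $\alpha(\xi)>b$. Its complement has probability at most $2e^{-2\sqrt N}$, by Hoeffding's inequality [10].

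Since $\alpha\le1$ and $\mathbb E|Z_b-R|^3=O(N^{3/2})$, Taylor's formula gives

$$\mathbb E\alpha(\xi)\le f(R)+\tfrac12f''(R)(\sigma^2-\eta'R)+o(1/N)\le F+\frac{C\eta'}{N}+o(1/N),$$

where $C$ does not depend on $\eta'$. By (14), if $\eta'$ is small enough, the right side is less than $\rho_1$ for all large $N$. Proposition 8 provides the unstable traffic. This proves (ii) and completes the proof of Proposition 10. ∎

## 7. Evaluation

### 7.1. Three ONUs and two wavelengths

Take $N=3$, $L=2$, $\Delta=0$ and $\rho_2\le2/3$. Proposition 6 and Corollary 2 give the following conditions. The second is exact up to its boundary.

| Stability for | Condition |
|---|---|
| every traffic | $\rho_1+\frac12\rho_3<1$ |
| every independent traffic | $\rho_1+\frac34\rho_2\rho_3<1$ |
| some traffic | $\rho_1\le1$ and $\rho\le2$ |

For $\rho_2=\rho_3=1/2$, the three limits on $\rho_1$ are $3/4$, $13/16$ and $1$.

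### 7.2. Large networks

We use the parameters simulated in [1], namely $d=8\,\mu$s, $\Delta=1.2\,\mu$s and $L=N/2$. Let $H$ ONUs have load $\rho_1$ and the others $\rho_1/2$. The table gives limits as $N\to\infty$, computed from (1), Proposition 6 and (12).

| | Capacity $\rho_1$ from (1) | Capacity guaranteed for every traffic | $N\beta$ | $N\kappa$ |
|---|---|---|---|---|
| $H=1$ | 0.639 | 0.556 | 0.30 | 0.39 |
| $H=N/2$ | 0.531 | 0.517 | 0.18 | 0.11 |

With one heavy ONU, synchronized bursts remove 13% of the mean field capacity in the limit. For independent traffic, the two corrections are small and partly cancel, and their difference can have either sign. For large $N$, loads on the mean field boundary are unstable for some independent traffic in the first row. They are stable for every independent traffic in the second.

## 8. Conclusion

The capacity of a WDM PON with tunable transmitters depends on the law of its traffic. Under fast polling, the extent of this dependence can be computed. The mean field formula describes the best case up to order $1/N$. Dependence between ONUs can lower capacity by a fixed fraction, while burstiness and memory within independent ONUs lower it by at most order $1/N$. Formula (12) gives the exact worst case at that order.

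The link with polling at positive grant size is the convergence of throughputs in Proposition 5, for Erlang durations and fixed $N$. We have not determined stability when visit times are comparable to the intervals between bursts. Unequal grants, several queues per ONU and the exact $1/N$ term when load values accumulate at $\rho_1$ are also outside these results.
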